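\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{obs}[theorem]{Observation}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\corr}{\widehat{E}}
\newcommand{\sflip}{\texttt{SliceFlip}}
\newcommand{\speel}{\texttt{SlicePeeling}}
\newcommand{\round}{\texttt{Round}}
\DeclareMathOperator{\cost}{cost}

\title{Linear-time decoding of higher-dimensional quantum expander codes up to a constant fraction of the distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
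\maketitle

\begin{abstract}
Hypergraph products of three or more expander codes are constant-rate quantum LDPC codes with redundant checks, which are used for single-shot state preparation and code switching.
In four dimensions they have distance $\Theta(\sqrt N)$, but the known linear-time decoder is only guaranteed to correct $\Theta(N^{1/4})$ errors.
We close this gap.
For any fixed number of bounded-degree factors with vertex expansion above half the degree, our algorithm \emph{Slice-Flip} corrects adversarial errors up to a constant fraction of the distance.
It is deterministic, runs in time linear in the weight of the syndrome, and tolerates measurement errors up to the same scale.
A second algorithm, \emph{Slice-Peeling}, corrects every erasure smaller than the design distance in time linear in the erasure, provided the degrees exceed a constant that depends on the dimension and the expansion.
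Both apply the exchange move of Krishna and Pattison to entire slices of the product.
We also show that greedy decoding cannot reach this radius: in four dimensions, a decoder that only makes bounded-size flips that lower the syndrome weight is stuck on some error of weight $O(N^{1/4})$.
\end{abstract}

\section{Introduction}

A code of distance $d$ can in principle recover from $d-1$ erasures, or from $\lfloor (d-1)/2\rfloor$ errors.
One would like to come close to these numbers with a fast algorithm.
Classical expander codes do so, correcting $\Omega(d)$ errors in linear time~\cite{SS96}.
So do quantum expander codes, which are hypergraph products of two expander codes~\cite{TZ14,LTZ15}.
For these, Small-Set-Flip corrects a constant fraction of the distance~\cite{LTZ15}.
Krishna and Pattison~\cite{KP26} recently showed that every erasure below the design distance can be corrected in time proportional to its size.

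The product can also be taken over $t>2$ factors~\cite{ZP19,Cam19}.
The checks then satisfy local relations.
These relations are the reason such codes are studied for single-shot error correction~\cite{Cam19,QVRC21,HB23}, and for state preparation and logical gates with constant overhead~\cite{GCZ25}.
Four is the smallest dimension in which the product gives such relations to both types of check.

Distances multiply under the product.
With four factors of length $n$, one obtains $N=\Theta(n^4)$ qubits and distance $\Theta(n^2)$.
Decoding guarantees have not kept pace.
To our knowledge, the best one for a linear-time decoder is due to Golowich, Chang and Zhu~\cite{GCZ25}, whose version of Small-Set-Flip corrects $\Omega(n)$ errors.
In four dimensions, this is the square root of the distance.

\textbf{Our main result is a linear-time decoder that corrects a constant fraction of the distance for quantum expander codes of every fixed dimension.}
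We single out four aspects of this work.

\begin{enumerate}
\item \textbf{The optimal order of the radius.}
In four dimensions, the decoder $\sflip$ corrects $\Omega(\sqrt N)$ adversarial errors.
It is single-shot: it also tolerates $\Omega(\sqrt N)$ incorrect syndrome bits, and leaves a residual error proportional to their number.

\item \textbf{Erasures up to the design distance.}
When the degrees are large enough, the decoder $\speel$ extends the guarantee of~\cite{KP26} to all dimensions without losing a constant factor.
In four dimensions, random graphs with degrees at least $6$ suffice.

\item \textbf{A barrier for greedy decoders.}
The gap could not have been closed by a better analysis of Small-Set-Flip.
In four dimensions there are errors of weight $O(N^{1/4})$ on which no flip of bounded size lowers the syndrome weight.

\item \textbf{The expansion required.}
We ask that small sets expand by a fraction $1-\eps$ of the degree, for some $\eps<1/2$.
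This is the usual condition under which expansion certifies the classical distance, and it does not become stricter as $t$ grows.
The result for errors therefore covers products of random $(3,4)$-biregular graphs.
\end{enumerate}

The results are asymptotic.
The constants for $\sflip$ are poor, and they deteriorate quickly with $t$.

\subsection{Our Results}

We fix some notation; Section~\ref{sec:background} has the full definitions.
Let $G_1,\dots,G_t$ be bipartite graphs, with $G_j$ on vertex set $V_j\sqcup C_j$ and with every vertex of $V_j$ of degree $\Delta_j$.
We call $G_j$ an \emph{$(r,\eps)$-expander} if every $S\subseteq V_j$ with $|S|\le r$ has at least $(1-\eps)\Delta_j|S|$ neighbors.

A \emph{$k$-cell} is a tuple $(u_1,\dots,u_t)$ with $u_j\in V_j\sqcup C_j$, in which $u_j\in V_j$ for exactly $k$ indices $j$.
The quantum code in degree $k$ has the $k$-cells as qubits, the $(k-1)$-cells as parity checks, and the $(k+1)$-cells as generators.
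We write $\partial E$ for the syndrome of a $Z$-type error $E$.
Two errors are \emph{equivalent} if they differ by a sum of generators.
The \emph{design distance} against $Z$-type errors is $(r+1)^k$.
Exchanging every $V_j$ with $C_j$ turns $X$-type errors into $Z$-type errors in degree $t-k$, so we only discuss the latter.

In a \emph{$t$-dimensional quantum expander code} (Definition~\ref{def:code}), the graphs have $\Theta(n)$ vertices and expand from both sides with $r=\Theta(n)$.
Such a code has $N=\Theta(n^t)$ qubits, constant rate, and true distances $\Theta(n^k)$ and $\Theta(n^{t-k})$.
The four-dimensional codes above have $t=4$ and $k=2$.

\paragraph{A decoder for errors.}
In the next statement, $w$ is the set of incorrectly measured checks.

\begin{theorem}\label{thm:errors}
Fix $t$, $\Delta$ and $\eps<1/2$.
There are constants $\gamma,\Lambda>0$ such that the following holds for all $(r,\eps)$-expanders $G_1,\dots,G_t$ of maximum degree at most $\Delta$, and all $1\le k\le t$.
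On input $s$, the deterministic decoder $\sflip$ returns a correction $\corr$ in time $O(|s|)$.
If
\[
s=\partial E+w \qquad\text{and}\qquad |E|+|w|\le\gamma r^k,
\]
then $E+\corr$ is equivalent to an error of weight at most $\Lambda|w|$.
In particular, $\corr$ is equivalent to $E$ when $w=0$.
\end{theorem}

We deduce this from a more general statement, Theorem~\ref{thm:product}, about the product of an expander with an arbitrary decodable complex.

A random error $E$ is \emph{local stochastic} of rate $p$ if $\Pr[F\subseteq E]\le p^{|F|}$ for every set $F$ of qubits.

\begin{corollary}\label{cor:main}
In the setting of Theorem~\ref{thm:errors}, there are constants $\gamma',p_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] \emph{Confinement.}
Every $E$ with $|E|\le\gamma' r^k$ is equivalent to an error of weight at most $\Lambda|\partial E|$.
Hence every sequence of single-qubit flips that creates a nontrivial logical operator passes through a syndrome of weight at least $\lfloor\gamma' r^k\rfloor/\Lambda$.
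\item[(b)] \emph{Syndrome repair.}
Let $k\ge2$ and $s=\partial E+w$, where $E$ is arbitrary and $|w|\le\gamma' r^{k-1}$.
In time $O(|s|)$, one can compute the exact syndrome of an error $E'$ with $|E+E'|\le\Lambda|w|$.
\item[(c)] \emph{Threshold.}
With perfect syndromes, there is a decoder with worst-case time $O(|s|)$ that corrects local stochastic errors of rate $p\le p_0$, except with probability $2N\cdot2^{-\gamma' r^k}$.
\end{enumerate}
\end{corollary}

\paragraph{A decoder for erasures.}
When the locations of the faults are known, we reach the design distance itself.

\begin{theorem}\label{thm:erasures}
Fix $t$, $\Delta$ and $\eps<1/2$, and put $\theta=1-2\eps$.
Let $G_1,\dots,G_t$ be $(r,\eps)$-expanders of maximum degree at most $\Delta$, and let $1\le k\le t$.
Assume that
\[
\min_j\Delta_j\ \ge\
\begin{cases}
1 & \text{if } k=1,\\
(1+1/\theta)^{t-2}-1 & \text{if } k=2,\\
(4/\theta)^{2^t} & \text{if } k\ge3.
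\end{cases}
\]
Let $L$ be a set of fewer than $(r+1)^k$ qubits, and let $E\subseteq L$.
Given $L$ and $\partial E$, the decoder $\speel$ returns a correction equivalent to $E$ in time $O(|L|)$.
\end{theorem}

For $t=4$, $k=2$ and $\eps=0.19$, the condition holds when all degrees are at least $6$.

\paragraph{A barrier for greedy decoders.}
Small-Set-Flip applies a flip only if it has bounded size and strictly lowers the syndrome weight.
Every decoder of this kind stalls far below the distance once $k\ge2$.

\begin{theorem}\label{thm:barrier}
Consider a $t$-dimensional quantum expander code in degree $k\ge2$, and let $1\le q\le r/2$.
There is an error $E$ of weight at most $2q\,n^{\lceil k/2\rceil}$ such that $\partial E\ne0$ and $|\partial(E+F)|\ge|\partial E|$ for every set $F$ of at most $q$ qubits.
\end{theorem}

\subsection{Related work}

\paragraph{One and two dimensions.}
Linear-time decoders for classical expander codes were given by Sipser and Spielman~\cite{SS96} for $\eps<1/4$, and by Viderman~\cite{Vid13} for $\eps$ up to about $1/3$.
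In two dimensions, Small-Set-Flip was analyzed for $\eps<1/6$ in~\cite{LTZ15}, and for stochastic and measurement noise in~\cite{FGL18a,FGL18b}.
Viderman's algorithm has quantum versions due to Krishna, Livni Navon and Wootters~\cite{KLW24} and to Ostrev~\cite{Ost26}.
The latter works with whole rows and columns and allows $\eps<1/3$.
Small-Set-Peeling~\cite{KP26} corrects erasures for $\eps<1/4$.
Reductions from two-dimensional products to classical decoding appear in~\cite{QC22} and, for noisy syndromes, in~\cite{GGJV25}.
All of these concern the case $k=1$.
Our theorems include that case, but their purpose is the radius $r^k$ for $k\ge2$.

\paragraph{Higher dimensions.}
Zeng and Pryadko~\cite{ZP19} determined the distances of these codes.
Campbell~\cite{Cam19} and Quintavalle \emph{et al.}~\cite{QVRC21} proved polynomial soundness and confinement bounds for general classical factors.
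Higgott and Breuckmann~\cite{HB23} studied decoders numerically.
Zhao~\cite{Zha25} bounded the energy barrier from below by the classical distance; for expander factors, Corollary~\ref{cor:main}(a) gives the order of the quantum distance.
The closest work is~\cite[Proposition 1.3]{GCZ25}.
It assumes lossless expanders and gives radius $\Omega(n)$, together with a threshold that allows measurement errors.
Outside the family of hypergraph products, good quantum LDPC codes have single-shot decoders of linear radius~\cite{GTC24}.

\paragraph{Techniques.}
Separating light slices from heavy ones is the classical way to decode a product code.
Evra, Kaufman and Z\'emor~\cite{EKZ20} decode the product of a quantum code with a classical code through its factors.
Matchings between bits and checks enter the analysis of LP decoding in~\cite{FMSSW07}.
Derandomizing a flipping rule by trying all short sequences of choices, and comparing syndrome weights, is done for Tanner codes in~\cite{SSOC25,ZG25}.
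We also use an auction algorithm in the style of~\cite{Ber88}, Knuth's extension of Dijkstra's algorithm~\cite{Knu77}, and the percolation argument of~\cite{FGL18a}.

\section{Technical Overview}

\subsection{Tensor codes \& greedy flips}

The difficulty is already visible for the tensor product of two classical expander codes, which is the case $t=k=2$.
Let the error be a codeword written in a single row.
All row checks are satisfied, and each corrupted bit violates its column checks.
Flipping one of these bits repairs its column checks and breaks its row checks.
If the rows have at least as large a degree as the columns, nothing is gained.
Otherwise, the transposed example is stuck.
Theorem~\ref{thm:barrier} extends this example to larger flips and to quantum codes.

Classically, the remedy is simple.
First decode every row.
Only a few rows can carry enough errors to be decoded incorrectly, so afterwards each column has few errors and can be decoded in turn.

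\subsection{Quantum expander codes \& exchanging slices}

Single out one factor $G$, with bits $V$, checks $C$ and parity-check matrix $H$.
An error consists of a slice $f_v$ for each $v\in V$ and a slice $e_c$ for each $c\in C$.
These slices live in the product of the other $t-1$ factors, in degrees $k-1$ and $k$ respectively.
The syndrome consists of the slices
\[
\partial f_v \qquad\text{and}\qquad z_c=\sum_{v\in\Gamma(c)}f_v+\partial e_c .
\]
By recursion we can correct each $f_v$ of weight at most a small multiple of $r^{k-1}$.
This leaves fewer than $r$ bad slices.
The classical second step now fails, because every column sees the terms $\partial e_c$ as noise, and this noise may be as large as the error itself.

\paragraph{Vignette \#1.}
Suppose that $v$ is the only bad slice adjacent to $c$, so that $z_c=f_v+\partial e_c$.
Apply $z_c$ as the correction on slice $v$.
What remains there is $\partial e_c$.
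Adding generators removes it, at the price of adding a copy of $e_c$ to the slice of every check of $v$.
We call $c$ the \emph{pivot} of this exchange.
It is the move of~\cite{KP26}, carried out on a whole slice of generators at once.
Once all bad slices have been exchanged, the syndrome is $\partial e'_c$ for new slices $e'_c$, which recursion can decode.

\paragraph{Vignette \#2.}
With many bad slices, copies are copied again, and their number may grow exponentially with the depth of the process.
Measurement errors spread in the same way.
Expansion lets us share out the checks so that each bad bit owns a fraction $\beta>1/2$ of its neighbors.
Let all bad bits choose a random owned check as pivot, simultaneously.
A bit then cancels its own slice.
Its slice is picked up by other bits only through the checks it does not own, which happens at most $(1-\beta)/\beta<1$ times on average.
So repeated exchanges shrink $f$ geometrically.
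For the same reason, the copies of $e$ and of the measurement errors add up to a convergent geometric series.

The decoder does not know which slices are bad.
It uses a neighborhood of the heavy slices of $z$ instead.
To justify this, we run the exchanges a second time in the analysis, on the true bad set.
This shows that some equivalent error has almost all of its $f$-part in that neighborhood.

\subsection{Comparison with other decoders}

Small-Set-Flip and Small-Set-Peeling make a move only when it shrinks the syndrome or the erasure.
Our exchanges may enlarge either by a constant factor, and progress is measured only after the recursive calls.
The price is that our decoders are not graph-local.
Corollary~\ref{cor:main}(c) recovers a threshold for perfect syndromes by decoding clusters separately.
We do not prove a threshold with stochastic measurement errors.

\section{Background \& Definitions}\label{sec:background}

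Vector spaces are over $\F$ and come with a basis.
We identify a vector with its support, and $|\cdot|$ is the Hamming weight.

\subsection{Expander graphs}

Let $G$ be a bipartite graph on $V\sqcup C$ in which all vertices of $V$ have degree $\Delta_V\ge1$.
We write $\Gamma(S)$ for the neighborhood of $S$, and $H:\F^V\to\F^C$ for the adjacency map.

\begin{definition}
For an integer $r\ge1$, the graph $G$ is an \emph{$(r,\eps)$-expander} if $|\Gamma(S)|\ge(1-\eps)\Delta_V|S|$ for all $S\subseteq V$ with $|S|\le r$.
It is \emph{bidirectional} if it is biregular and the same holds with $V$ and $C$ exchanged.
\end{definition}

Throughout, $0\le\eps<1/2$ and $\theta=1-2\eps$.
Counting edges shows that at least $\theta\Delta_V|S|$ checks have exactly one neighbor in such a set $S$.
In particular, $Hx\ne0$ whenever $0<|x|\le r$.
A random biregular graph whose degrees exceed $1/\eps$ is, with high probability, a bidirectional expander with $r$ proportional to its size~\cite[Theorem 8.7]{RU08}.

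\subsection{Complexes \& products}

A \emph{complex} $\cK$ is a sequence of spaces $\cK_k$ with linear maps $\partial:\cK_k\to\cK_{k-1}$ such that $\partial^2=0$.
Elements of $\cK_k$ are \emph{$k$-chains}, and its basis elements are \emph{$k$-cells}.
The complex has \emph{locality} $\omega$ if all rows and columns of the maps $\partial$ have weight at most $\omega$.
Two $k$-chains $E,E'$ are \emph{equivalent at cost $x$} if $E+E'=\partial g$ for some $g$ with $|g|\le x$.

\begin{definition}
A $k$-chain of the product $G\otimes\cK$ is a pair $(f,e)$, where $f=(f_v)_{v\in V}$ has \emph{slices} $f_v\in\cK_{k-1}$ and $e=(e_c)_{c\in C}$ has slices $e_c\in\cK_k$.
Its boundary is
\[
\partial(f,e)=(\partial f,\ Hf+\partial e).
\]
Here $\partial$ acts within each slice and $H$ acts on the index of the slices, so the two commute.
\end{definition}

The exchange move takes the following algebraic form.

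\begin{obs}\label{obs:exchange}
Let $h:\F^C\to\F^V$ be linear, let $(f,e)$ be a $k$-chain, and put $z=Hf+\partial e$.
Then
\[
(f,e)+\partial(he,0)=\big((I+hH)f+hz,\ (I+Hh)e\big).
\]
\end{obs}
\begin{proof}
We have $\partial(he,0)=(h\partial e,Hhe)$ and $\partial e=z+Hf$.
\end{proof}

Let $\cK^{(0)}$ consist of a single $0$-cell, and let $\cK^{(j)}=G_j\otimes\cK^{(j-1)}$.
The cells of $\cK^{(t)}$ are the tuples described in the introduction.
Up to relabeling, this complex does not depend on the order of the factors.
Its locality is at most $t\Delta$.

\subsection{Quantum expander codes \& distance}\label{subsec:distance}

\begin{definition}\label{def:code}
Fix $1\le k<t$ and $\alpha>0$.
Let $G_1,\dots,G_t$ be bidirectional $(r,\eps)$-expanders of bounded degree, with at most $n$ vertices on each side and $r\ge\alpha n$.
Suppose that $|V_j|-|C_j|\ge\alpha n$ for $j\le k$, and $|C_j|-|V_j|\ge\alpha n$ for $j>k$.
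The CSS code in degree $k$ of $\cK^{(t)}$ is a \emph{$t$-dimensional quantum expander code}.
\end{definition}

This code encodes at least $(\alpha n)^t$ qubits, and its distance against $Z$-type errors is at least $(r+1)^k$~\cite{ZP19}.
We check that this distance is at most $n^k$, using two maps that we need again in Section~\ref{sec:barrier}.

For $j>k$, choose a nonzero $\phi_j\in\F^{C_j}$ with $\phi_j^{T}H_j=0$, and a vertex $c_j\in\phi_j$.
Let $\iota:\cK^{(k)}\to\cK^{(t)}$ append $(c_{k+1},\dots,c_t)$ to each cell.
Let $\Phi:\cK^{(t)}\to\cK^{(k)}$ send $(u_1,\dots,u_t)$ to $(u_1,\dots,u_k)$ if $u_j\in\phi_j$ for all $j>k$, and to $0$ otherwise.
Both maps commute with $\partial$; for $\Phi$ this is because $\phi_j^TH_j=0$.
Moreover,
\begin{equation}\label{eq:retract}
\Phi\iota=I,\qquad |\iota F|=|F|,\qquad |\Phi F|\le|F|.
\end{equation}
For $j\le k$, choose a nonzero $x_j\in\ker H_j$.
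The error $\iota(x_1\otimes\dots\otimes x_k)$ has zero syndrome and weight at most $n^k$.
It is not a sum of generators, since its image under $\Phi$ is nonzero and $\cK^{(k)}$ has no $(k+1)$-cells.
Thus $\gamma r^k$ is a constant fraction of the true distance.

\subsection{Model of computation}

We use the RAM model, with the graphs stored as adjacency lists and chains stored as lists of cells.
Algorithms may use zero-initialized scratch arrays indexed by cells, which they clean after use.
Adding two chains, or splitting a chain into its nonzero slices, then takes time proportional to their weights.
We omit additive constants from running times.

\section{Slice-Flip \& its analysis}\label{sec:errors}

We prove Theorem~\ref{thm:errors} by adding one factor at a time.
The induction has to control the cost of each equivalence, because generators used inside one slice become errors in the neighboring slices.

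\begin{definition}\label{def:stable}
A deterministic decoder for $\cK$ in degree $k$ is \emph{$(R,\Lambda)$-stable} if it has the following two properties.
\begin{enumerate}
\item On every input $s\in\cK_{k-1}$, it runs in time at most $\Lambda|s|$ and returns $\corr\in\cK_k$ with $|\corr|\le\Lambda|s|$.
\item If $s=\partial E+w$ with $|E|+|w|\le R$, then $E+\corr$ is equivalent, at cost $\Lambda(|E|+|w|)$, to a chain of weight at most $\Lambda|w|$.
\end{enumerate}
\end{definition}

A stable decoder returns $0$ on input $0$, so we only ever need to call it on nonzero slices.

\begin{theorem}\label{thm:product}
Let $G$ be an $(r,\eps)$-expander with $\eps<1/2$ and maximum degree at most $\Delta$.
Let $\cK$ be a complex of locality $\omega$, and let $R',R''>0$.
Suppose that $\cK$ has an $(R',\Lambda)$-stable decoder $\mathtt{Dec}'$ in degree $k-1$, and an $(R'',\Lambda)$-stable decoder $\mathtt{Dec}''$ in degree $k$.
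Then $G\otimes\cK$ has a $(\gamma R_*,\Lambda_*)$-stable decoder in degree $k$, where
\[
R_*=\min(rR',R'')
\]
and $\gamma,\Lambda_*>0$ depend only on $\eps$, $\Delta$, $\omega$ and $\Lambda$.
\end{theorem}

Section~\ref{subsec:pivots} constructs the pivots, and Section~\ref{subsec:decoder} presents the decoder.
Section~\ref{subsec:iteration} contains the main lemma.
Sections~\ref{subsec:proof} and~\ref{subsec:cor} complete the proofs.

\subsection{Pivots}\label{subsec:pivots}

Since $\eps<1/2$, we can fix positive integers $a$ and $b$ with
\[
\tfrac12\,a\Delta_V<b<(1-\eps)\,a\Delta_V .
\]
Put $\rho=(a\Delta_V-b)/b$, which lies in $(0,1)$, and $\kappa=a/(b(1-\rho))$.

Let $S\subseteq V$ with $|S|\le r$.
Give every check $a$ \emph{slots}, and give every $v\in S$ a list of $b$ \emph{agents}.
An agent of $v$ is adjacent to the $a\Delta_V$ slots of the checks in $\Gamma(v)$.

\begin{lemma}\label{lem:auction}
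In time $O(|S|)$, one can assign to all agents pairwise distinct adjacent slots.
\end{lemma}
\begin{proof}
Start with every slot at price $0$.
While some agent has no slot, it takes a cheapest adjacent slot, evicts the holder if there is one, and raises the price of that slot by $1$.
A slot of price $p\ge1$ is always held, and all slots adjacent to its holder have price at least $p-1$.

At any moment, let $m_p$ be the number of slots of price at least $p$.
Then $m_1\le b|S|$.
The holders of the slots counted by $m_{p+1}$ belong to at least $m_{p+1}/b$ vertices of $S$.
All slots adjacent to these vertices have price at least $p$, so expansion gives
\[
m_p\ \ge\ \frac{(1-\eps)a\Delta_V}{b}\,m_{p+1}.
\]
The fraction is a constant greater than $1$.
Hence the number of steps made so far, which equals $\sum_{p\ge1}m_p$, is $O(|S|)$.
Each step takes constant time.
\end{proof}

Let $p_i(v)$ be the check whose slot is held by the $i$th agent of $v$.
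Define $P_i:\F^C\to\F^V$ by $(P_iz)_v=z_{p_i(v)}$ for $v\in S$, and $(P_iz)_v=0$ otherwise.
For a word $(i_1,\dots,i_\ell)\in[b]^\ell$, put
\begin{equation}\label{eq:h}
h_0=0,\qquad h_j=h_{j-1}+P_{i_j}(I+Hh_{j-1}).
\end{equation}
We call $h=h_\ell$ an \emph{$\ell$-step exchange on $S$}.
It maps a syndrome to the total correction made by $\ell$ rounds of simultaneous exchanges.

\begin{lemma}\label{lem:contraction}
Let $h$ be the $\ell$-step exchange on $S$ given by a uniformly random word.
The following hold for binary vectors, and also for families of slices.
\begin{enumerate}
\item $hz$ depends only on the restriction of $z$ to $\Gamma(S)$. It is supported on vertices of $S$ within distance $2\ell$ of $\{c:z_c\ne0\}$.
\item $\Ex|hz|\le\kappa|z|$ for every $z$.
\item $\Ex|(I+hH)f|\le\rho^\ell|f|$ for every $f$ supported on $S$.
\end{enumerate}
\end{lemma}
\begin{proof}
A family of slices consists of one binary vector for each cell of $\cK$, so it suffices to treat binary vectors.
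The first item follows from~\eqref{eq:h} by induction.

Let $Q_i=I+P_iH$, which maps $\F^S$ to itself.
For $v\in S$, we have $p_i(v)\in\Gamma(v)$, and so
\[
Q_i\{v\}=\{v'\in S\setminus\{v\}: p_i(v')\in\Gamma(v)\}.
\]
Summed over $i$, the sizes of these sets count the slots adjacent to $v$ that are held by agents of other vertices.
There are at most $a\Delta_V-b$ such slots.
By the triangle inequality,
\[
\Ex_i|Q_if|\le\rho|f|\qquad\text{for all } f\in\F^S .
\]
Since a check has $a$ slots, we similarly have $\Ex_i|P_iz|\le(a/b)|z|$.

Equation~\eqref{eq:h} gives
\[
h_j=Q_{i_j}h_{j-1}+P_{i_j},\qquad I+h_jH=Q_{i_j}(I+h_{j-1}H).
\]
The letter $i_j$ is independent of $h_{j-1}$.
The first identity yields $\Ex|h_jz|\le\rho\,\Ex|h_{j-1}z|+(a/b)|z|$, which proves the second item.
The second identity proves the third.
\end{proof}

The important point is that $\kappa$ does not depend on $\ell$.

\subsection{Decoder}\label{subsec:decoder}

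A syndrome in $G\otimes\cK$ is a pair $s=(s^V,s^C)$.
The subroutine $\round_\ell$ (Algorithm~\ref{alg:round}) produces at most $b^\ell$ candidate corrections.
The decoder (Algorithm~\ref{alg:flip}) keeps applying the best candidate for as long as it halves the syndrome weight.
The constant $\ell$ is chosen in Section~\ref{subsec:proof}.

\begin{algorithm}[h]
\caption{$\round_\ell$}\label{alg:round}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $s=(s^V,s^C)$.
\State $\hat f_v\gets\mathtt{Dec}'(s^V_v)$ for all $v\in V$, and $z\gets s^C+H\hat f$.
\State Call a check $c$ \emph{heavy} if $|z_c|\ge\rho^\ell R'$.
\State $S\gets$ the vertices of $V$ within distance $2\ell$ of a heavy check.
\State If $|S|>r$, return the single candidate $0$.
\State Compute the pivots for $S$ by Lemma~\ref{lem:auction}.
\For{each of the $b^\ell$ exchanges $h$ on $S$}
\State $\hat e_c\gets\mathtt{Dec}''\big((z+Hhz)_c\big)$ for all $c\in C$.
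\State Output the candidate $(\hat f+hz,\ \hat e)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{$\sflip$}\label{alg:flip}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $s$.
\State $\corr\gets0$.
\While{$s\ne0$}
\State Let $F$ be a candidate of $\round_\ell(s)$ that minimizes $|s+\partial F|$.
\State If $|s+\partial F|>|s|/2$, leave the loop.
\State $\corr\gets\corr+F$ and $s\gets s+\partial F$.
\EndWhile
\State \Return $\corr$.
\end{algorithmic}
\end{algorithm}

\subsection{Analyzing a single iteration}\label{subsec:iteration}

\begin{lemma}\label{lem:round}
There is a constant $A\ge1$, independent of $\ell$, and for each $\ell$ there is a constant $\gamma_\ell>0$, with the following property.
Let $s=\partial E+w$, where $m:=|E|+|w|\le\gamma_\ell R_*$.
Then for some candidate $F$ of $\round_\ell(s)$, the chain $E+F$ is equivalent at cost $Am$ to a chain of weight at most $A(\rho^\ell m+|w|)$.
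\end{lemma}

\begin{proof}
We write $x\lesssim y$ if $x$ is at most $y$ times a constant that depends only on $\eps,\Delta,\omega,\Lambda$, and not on $\ell$.
Put $\delta=\rho^\ell m+|w|$, so that $\delta\le2m$.
Write $E=(f,e)$ and $w=(w^V,w^C)$.
Then $s^V=\partial f+w^V$ and $s^C=Hf+\partial e+w^C$.

\medskip\noindent\emph{Step 1: Few slices are bad.}
Let $B=\{v:|f_v|+|w^V_v|>R'\}$.
We take $\gamma_\ell\le1$, so that $|B|\le m/R'\le r$.
For $v\notin B$, the stability of $\mathtt{Dec}'$ gives
\[
f_v+\hat f_v=f_{0,v}+\partial g_v,\qquad |f_{0,v}|\le\Lambda|w^V_v|,\qquad |g_v|\le\Lambda(|f_v|+|w^V_v|).
\]
Set $f_{0,v}=0$ and $g_v=0$ for $v\in B$.
Let $f_1$ be the restriction of $f+\hat f$ to $B$, and put $e_1=e+Hg$ and $w_1=w^C+Hf_0$.
Then
\begin{equation}\label{eq:step1}
E+(\hat f,0)+\partial(g,0)=(f_0+f_1,\ e_1),\qquad z=Hf_1+\partial e_1+w_1 .
\end{equation}
We have $|f_0|+|w_1|\lesssim|w|$.
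Since $|\hat f|\le\Lambda|s|\lesssim m$, we also have $|f_1|+|e_1|+|g|+|z|\lesssim m$.

There are at most $|z|/(\rho^\ell R')$ heavy checks, and each contributes at most $(\Delta+1)^{2\ell}$ vertices to $S$.
Hence $|S|\le r$ if $\gamma_\ell$ is small enough, and the algorithm does not stop at line 4.

\medskip\noindent\emph{Step 2: Moving the error into $S$.}
Let $h'$ be a random $\ell$-step exchange on $B$.
It is used only in the analysis.
By Observation~\ref{obs:exchange} and~\eqref{eq:step1},
\begin{equation}\label{eq:step2}
(f_1,e_1)+\partial(h'e_1,0)=(f_2,e_2),
\end{equation}
where $f_2=(I+h'H)f_1+h'z+h'w_1$ and $e_2=(I+Hh')e_1$.
Lemma~\ref{lem:contraction} gives
\[
\Ex\big[\,|f_2|+|e_2|+|h'e_1|\,\big]\lesssim m.
\]

Split $f_2=f_{\rm in}+f_{\rm out}$ into its slices inside and outside $S$.
Let $z_{\rm heavy}$ be the restriction of $z$ to the heavy checks, and let $z_{\rm light}$ be its restriction to the checks of $\Gamma(B)$ that are not heavy.
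By the first item of Lemma~\ref{lem:contraction}, we have $h'z=h'z_{\rm heavy}+h'z_{\rm light}$, and $h'z_{\rm heavy}$ is supported on $S$.
Also,
\[
|z_{\rm light}|\le\Delta|B|\cdot\rho^\ell R'\le\Delta\rho^\ell m.
\]
Therefore
\[
\Ex|f_{\rm out}|\ \le\ \rho^\ell|f_1|+\kappa|z_{\rm light}|+\kappa|w_1|\ \lesssim\ \delta .
\]
Put $w_2=w_1+Hf_{\rm out}$, so that $\Ex|w_2|\lesssim\delta$.
Equivalent chains have the same boundary, and so
\[
z=Hf_{\rm in}+\partial e_2+w_2 .
\]

\medskip\noindent\emph{Step 3: The exchange made by the decoder.}
Let $h$ be a random $\ell$-step exchange on $S$, independent of $h'$.
By Observation~\ref{obs:exchange},
\begin{equation}\label{eq:step3}
(f_{\rm in},e_2)+\partial(he_2,0)=(f_3+hz,\ e_3),
\end{equation}
where $f_3=(I+hH)f_{\rm in}+hw_2$ and $e_3=(I+Hh)e_2$.
Taking boundaries in~\eqref{eq:step3} gives
\begin{equation}\label{eq:input}
z+Hhz=\partial e_3+w_3,\qquad\text{where } w_3=w_2+Hf_3 .
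\end{equation}
Apply Lemma~\ref{lem:contraction} to $h$ with $h'$ fixed, and then average over $h'$.
Together with Step 2, this gives
\[
\Ex\big[\,|f_{\rm out}|+|f_3|+|w_3|\,\big]\lesssim\delta,\qquad
\Ex\big[\,|e_3|+|h'e_1|+|he_2|\,\big]\lesssim m .
\]
By Markov's inequality, there is a pair $(h',h)$ for which both sums are at most three times their expectations.
Fix such a pair, and let $F=(\hat f+hz,\hat e)$ be the candidate that the algorithm computes from $h$.

\medskip\noindent\emph{Step 4: Decoding the remaining slices.}
We have $|e_3|+|w_3|\lesssim m$, so $|e_3|+|w_3|\le R''$ if $\gamma_\ell$ is small enough.
By~\eqref{eq:input}, the stability of $\mathtt{Dec}''$ then applies to every slice.
It gives $e_3+\hat e=e_4+\partial g'$, where $|e_4|\le\Lambda|w_3|\lesssim\delta$ and $|g'|\lesssim m$.
Combining this with~\eqref{eq:step1}, \eqref{eq:step2} and~\eqref{eq:step3}, we obtain
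\[
E+F+\partial\big(g+h'e_1+he_2,\ g'\big)=\big(f_0+f_{\rm out}+f_3,\ e_4\big).
\]
The chain on the right has weight $\lesssim\delta$, and the cost is $\lesssim m$.
\end{proof}

The decoder compares candidates by their syndromes, so we need to know that a light syndrome comes from a light error.
This follows from the same lemma.
Let $\omega_*=\omega+\Delta$, which bounds the locality of $G\otimes\cK$, and let $A_1=8(A+1)$.

\begin{lemma}\label{lem:confine}
There is a constant $\gamma_0>0$ such that every $k$-chain $E$ with $|E|\le\gamma_0R_*$ is equivalent, at cost $A_1|E|$, to a chain of weight at most $A_1|\partial E|$.
\end{lemma}
\begin{proof}
Choose $\ell$ with $A\rho^\ell\le1/2$, and let $\gamma_0=\gamma_\ell/(1+\omega_*)$.
Apply Lemma~\ref{lem:round} with $w=\partial E$.
Then $s=0$, and every candidate is $0$.
So $E$ is equivalent, at cost $A(|E|+|\partial E|)$, to a chain of weight at most $|E|/2+(A+1)|\partial E|$.
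If $|E|>4(A+1)|\partial E|$, this weight is at most $\frac34|E|$ and the cost is at most $2A|E|$.
Repeat until the weight is at most $4(A+1)|\partial E|$.
The costs add up to at most $8A|E|$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:product} and~\ref{thm:errors}}\label{subsec:proof}

Fix $\ell$ such that $\omega_*AA_1\rho^\ell\le1/4$.
From now on, constants may depend on $\ell$.

\subsubsection{Correctness}

Let $s=\partial E+w$ and $m=|E|+|w|\le\gamma R_*$.
Let $s_j$ and $\corr_j$ be the syndrome and the correction after $j$ accepted candidates, so that $|s_j|\le2^{-j}|s|=O(2^{-j}m)$.
Put $A_2=4(\omega_*A+2)$.
Every chain to which we apply Lemmas~\ref{lem:round} and~\ref{lem:confine} below has weight $O(m)$, so both lemmas are available if $\gamma$ is small enough.

We construct chains $E_j$ that are equivalent to $E+\corr_j$ and satisfy
\begin{equation}\label{eq:invariant}
s_j=\partial E_j+w,\qquad |E_j|\le A_1(|s_j|+|w|).
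\end{equation}
Lemma~\ref{lem:confine}, applied to $E$, gives $E_0$ at cost $O(m)$.

Suppose that $E_j$ has been constructed and that $|s_j|>A_2|w|$.
By Lemma~\ref{lem:round}, some candidate $F$ satisfies
\[
|s_j+\partial F|\ \le\ \omega_*A\big(\rho^\ell(|E_j|+|w|)+|w|\big)+|w|\ \le\ \frac{|s_j|}4+(\omega_*A+2)|w|\ \le\ \frac{|s_j|}2 .
\]
Hence the decoder accepts a candidate $F_j$, which may differ from $F$.
Every candidate has weight $O(|s_j|)$, as shown in Section~\ref{subsubsec:time}.
So $|E_j+F_j|=O(|s_j|)$, and Lemma~\ref{lem:confine} applied to this chain gives $E_{j+1}$ at cost $O(|s_j|)$.

The decoder therefore reaches an index $J$ with $|s_J|\le A_2|w|$.
The costs up to the first such index form a geometric series with sum $O(m)$.
By~\eqref{eq:invariant}, $|E_J|=O(|w|)$.
Candidates accepted later have total weight $O(|s_J|)=O(|w|)$.
Thus $E+\corr$ is equivalent at cost $O(m)$ to a chain of weight $O(|w|)$.

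\subsubsection{Time complexity}\label{subsubsec:time}

Consider $\round_\ell$ on an arbitrary input $s$.
Line 1 takes time $O(|s|)$, and $|\hat f|+|z|=O(|s|)$.
A heavy check has a nonzero slice, so $|S|=O(|s|)$, and lines 2--5 take time $O(|s|)$.
Each of the $\ell$ steps in~\eqref{eq:h} multiplies weights by at most a constant.
Hence each of the $b^\ell$ candidates has weight $O(|s|)$ and is computed in time $O(|s|)$.

The syndrome weight halves between consecutive calls to $\round_\ell$.
So $\sflip$ takes time $O(|s|)$ and returns a chain of weight $O(|s|)$.
This proves Theorem~\ref{thm:product}.

\subsubsection{Induction on the dimension}

We claim that for each $j$ and each $k\ge0$, the complex $\cK^{(j)}$ has a stable decoder in degree $k$ with radius $\Omega(r^k)$.
All constants depend only on $j$, $\Delta$ and $\eps$.

For $k=0$, the decoder that returns $0$ is stable with radius $1/2$, because only $E=0$ lies within this radius.
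For $k>j$ there are no $k$-cells, and the same decoder is stable with any radius.
These two cases cover $j=0$.
For $1\le k\le j$, apply Theorem~\ref{thm:product} to $G_j\otimes\cK^{(j-1)}$, with $R'=\Omega(r^{k-1})$ and $R''=\Omega(r^k)$.
The case $j=t$ gives Theorem~\ref{thm:errors}. \qed

\subsection{Proof of Corollary~\ref{cor:main}}\label{subsec:cor}

We have shown that $\cK^{(t)}$ has a $(\gamma r^k,\Lambda)$-stable decoder in every degree $k$.
Let $\omega=t\Delta$, $\gamma'=\gamma/(1+\omega)$ and $R_1=\gamma'r^k$.

\paragraph{Confinement.}
Apply stability with $w=\partial E$, so that the input and the output of the decoder are both zero.
This gives the first statement of (a).
For the second, follow the minimum weight of the equivalence class along the sequence of flips.
It starts at $0$ and changes by at most $1$ per flip.
By the first statement, it ends above $R_1$.
At some point it therefore equals $\lfloor R_1\rfloor$, and the syndrome then has weight at least $\lfloor R_1\rfloor/\Lambda$.

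\paragraph{Syndrome repair.}
We have $\partial s=\partial w$.
Run the decoder in degree $k-1$ on $\partial s$, regarding $w$ as the error.
It returns $\hat w$ with $w+\hat w=\partial g$ and $|g|\le\Lambda|w|$.
Then $s+\hat w=\partial(E+g)$.

\paragraph{Threshold.}
Distances are now measured in the Tanner graph of qubits and checks, which has degree at most $\omega$.
Fix an integer $\lambda\ge4\omega\Lambda(1+\omega\Lambda)$.
Link two unsatisfied checks if their distance is at most $4\lambda+2$, and call the resulting components \emph{clusters}.

A \emph{pass} does the following for all clusters $\sigma$.
It runs $\sflip$ on $\sigma$, and splits the output into components, where qubits are connected if they share a check.
It discards the components that are not adjacent to $\sigma$; this cannot increase the residual syndrome.
It applies the remaining correction $F_\sigma$ if $|\sigma+\partial F_\sigma|\le|\sigma|/2$, and otherwise \emph{rejects} $\sigma$.

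The decoder repeats passes until the syndrome is zero, or until a pass fails to shrink its weight by a factor $3/4$.
This takes time $O(|s|)$.

\begin{claim}\label{claim:pass}
If $s=\partial E$ and $|E|\le R_1$, then a pass leaves a syndrome of weight at most $\frac34|s|$.
\end{claim}
\begin{proof}
We may assume that $E$ has minimum weight in its class, so that $|E|\le\Lambda|s|$ by (a).
Choose $j\in[\lambda]$ such that at most $|E|/\lambda$ qubits of $E$ are at distance exactly $2j+1$ from $s$.
Let $E_\sigma$ be the part of $E$ within distance $2j-1$ of $\sigma$, and put $w_\sigma=\sigma+\partial E_\sigma$.

Each check of $w_\sigma$ is adjacent to a qubit of $E$ at distance exactly $2j+1$ from $\sigma$.
The $(2j+1)$-neighborhoods of distinct clusters are disjoint, so $\sum_\sigma|w_\sigma|\le\omega|E|/\lambda$.
In particular, $|E_\sigma|+|w_\sigma|\le\gamma r^k$.
Stability now gives $|\sigma+\partial F_\sigma|\le(1+\omega\Lambda)|w_\sigma|$.

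The rejected clusters thus have total weight at most $2(1+\omega\Lambda)\omega\Lambda|s|/\lambda\le|s|/2$.
Each of the other clusters is replaced by a syndrome of at most half its weight.
\end{proof}

Now let $E$ be any error, and let $U$ be the union of $E$ and all applied corrections.
Link two qubits if their distance is at most $4\lambda+4$.
This defines a graph of bounded degree $\Delta'$.

At all times, each unsatisfied check is adjacent to exactly one component of $U$ in this graph.
Every cluster, together with its correction if that is applied, belongs to a single component.
So the passes act on the components separately.
Within a component $K$, an accepted cluster $\sigma$ flips at most $\Lambda|\sigma|$ qubits and accounts for a drop of at least $|\sigma|/2$ in the syndrome weight.
The initial syndrome there has weight at most $\omega|E\cap K|$.
Hence
\[
|K|\le A_3|E\cap K|,\qquad\text{where } A_3=1+2\omega\Lambda .
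\]

There are at most $N(\mathrm{e}\Delta')^m$ connected sets of $m$ qubits.
Each contains at least $m/A_3$ errors with probability at most $2^mp^{m/A_3}$.
Choose $p_0$ with $2\mathrm{e}\Delta'p_0^{1/A_3}\le1/2$.
Then all components have size at most $R_1$, except with probability $2N\cdot2^{-R_1}$.

In that event, Claim~\ref{claim:pass} applies to every component in every pass, so the decoder ends with zero syndrome.
By (a), the error left on each component is a sum of generators. \qed

\section{Slice-Peeling \& its analysis}\label{sec:erasures}

For erasures, the bad slices are known, and so are the sizes of the slices to be copied.
We can therefore exchange one slice at a time, always using the cheapest available pivot.

\subsection{Choosing the order}

Let $G$ be an $(r,\eps)$-expander, and let $S\subseteq V$ with $|S|\le r$.
Give each check $c$ a nonnegative integer weight $W_c$, and put $W=\sum_cW_c$.
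We remove the vertices of $S$ one by one.
A pair $(v,c)$ is \emph{available} if $v$ is the only neighbor of $c$ in $S$ that has not yet been removed.
Its cost is
\[
W_c+\sum_{v'\in(\Gamma(c)\cap S)\setminus\{v\}}\cost(v').
\]
In each step, we choose an available pair $(v,c)$ of least cost, define $\cost(v)$ to be that cost, set $p(v)=c$, and remove $v$.

\begin{lemma}\label{lem:order}
This procedure removes all of $S$, runs in time $O(|S|+W)$, and satisfies
\[
\sum_{v\in S}\cost(v)\le\frac{W}{\theta\Delta_V}.
\]
\end{lemma}
\begin{proof}
Every nonempty subset of $S$ has a unique neighbor, so some pair is available until $S$ is exhausted.
A pair that becomes available when $v$ is removed costs at least $\cost(v)$.
Hence the chosen costs never decrease.

Let $c\in\Gamma(S)$, and let $v$ be its last neighbor to be removed.
The pair $(v,c)$ was available at that step, so
\[
2\max_{v'\in\Gamma(c)\cap S}\cost(v')-\sum_{v'\in\Gamma(c)\cap S}\cost(v')\ \le\ W_c .
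\]
Let $T=\sum_v\cost(v)$, and sum this inequality over $c\in\Gamma(S)$.
The subtracted terms add up to $\Delta_VT$.
The maxima add up to
\[
\sum_{i\ge1}\big|\Gamma(\{v:\cost(v)\ge i\})\big|\ \ge\ (1-\eps)\Delta_VT .
\]
Thus $\theta\Delta_VT\le W$.

The cost of every available pair is an integer at most $W+T=O(W)$, and it does not change while the pair is available.
Since the chosen costs never decrease, a bucket queue gives the stated running time.
\end{proof}

\subsection{Decoder}

Order the factors so that $\Delta_1\ge\dots\ge\Delta_t$.
Algorithm~\ref{alg:peel} decodes $\cK^{(j)}=G_j\otimes\cK^{(j-1)}$ in degree $k$.
Besides a correction, it returns a set $M$ of generators, which records where the correction may differ from the error.
We write $L_v$ and $L_c$ for the slices of $L$.
On an empty erasure the algorithm returns $(0,\emptyset)$, and such calls are skipped.

\begin{algorithm}[h]
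\caption{$\speel_{j,k}$}\label{alg:peel}
\begin{algorithmic}[1]
\Statex \textbf{Input:} An erasure $L$ and a syndrome $(s^V,s^C)$.
\State $S\gets\{v:|L_v|\ge(r+1)^{k-1}\}$ and $z\gets s^C$.
\For{$v\notin S$}
\State $(\hat f_v,M_v)\gets\speel_{j-1,k-1}(L_v,s^V_v)$.
\State For all $c\in\Gamma(v)$: $z_c\gets z_c+\hat f_v$ and $L_c\gets L_c\cup M_v$.
\EndFor
\State Order $S$ and choose pivots by Lemma~\ref{lem:order}, with $W_c=|L_c|$.
\For{$v\in S$, in this order}
\State $\hat f_v\gets z_{p(v)}$ and $M_v\gets L_{p(v)}$.
\State For all $c\in\Gamma(v)$: $z_c\gets z_c+\hat f_v$ and $L_c\gets L_c\cup M_v$.
\EndFor
\State $(\hat e_c,M_c)\gets\speel_{j-1,k}(L_c,z_c)$ for all $c$.
\State \Return $(\hat f,\hat e)$ and the set $M$ with slices $M_v$ and $M_c$.
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:erasures}}

Put $\mu_0=1$ and $\mu_j=4\mu_{j-1}^2/\theta$, so that $\mu_j=(4/\theta)^{2^j-1}$.
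We first assume that $\Delta_t\ge\mu_{t-1}$, which covers the condition for $k\ge3$.
The weaker conditions for $k\le2$ are treated at the end.

We prove the following by induction on $j$, for all $k$.
If $E\subseteq L$ and $|L|<(r+1)^k$, then the algorithm takes time $O(|L|)$, and its output $(\corr,M)$ satisfies
\begin{equation}\label{eq:peel}
E+\corr=\partial g\ \text{ for some } g\subseteq M,\qquad |M|\le\frac{\mu_j|L|}{\Delta_j}.
\end{equation}
If $k=0$ or $k>j$, then $L$ is empty and there is nothing to prove.

Let $1\le k\le j$, $E=(f,e)$ and $\mu=\mu_{j-1}$.
Since $\Delta_{j-1}\ge\Delta_j$ when $j\ge2$, and all recursive calls are empty when $j=1$, a recursive call on an erasure $L'$ below its design distance returns at most $\mu|L'|/\Delta_j$ generators.
Note that $|S|\le r$, because $|L|<(r+1)^k$.

\subsubsection{Correctness}

We show that each processed vertex $v$ has a chain $g_v\subseteq M_v$ with
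\begin{equation}\label{eq:gv}
f_v+\hat f_v=\partial g_v .
\end{equation}
Set $g_v=0$ for the vertices not yet processed.
Let $f'$ be the restriction of $f$ to those vertices, and let $e'=e+Hg$.
As long as~\eqref{eq:gv} holds, the updates to $z$ and to the sets $L_c$ ensure that
\[
z=Hf'+\partial e',\qquad e'_c\subseteq L_c\ \text{ for all } c .
\]
For $v\notin S$, equation~\eqref{eq:gv} is the induction hypothesis.
When $v\in S$ is processed, it is the only unprocessed neighbor of $p(v)$.
So $z_{p(v)}=f_v+\partial e'_{p(v)}$, and~\eqref{eq:gv} holds with $g_v$ equal to the current value of $e'_{p(v)}$.

After both loops, we have $z_c=\partial e'_c$ and $e'_c\subseteq L_c$.
We must check that each $L_c$ is still below the design distance.
The second loop only copies cells from one slice to another.
Hence each final $L_c$ is contained in the union of the original slices $L_{c'}$, $c'\in C$, and the sets $M_v$ with $v\notin S$.
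Since $\mu\le\Delta_j$, we have
\begin{equation}\label{eq:small}
|M_v|\le|L_v|\qquad\text{for all } v\notin S .
\end{equation}
So this union has size at most $|L|<(r+1)^k$.

The induction hypothesis now gives $e'_c+\hat e_c=\partial g'_c$ with $g'_c\subseteq M_c$.
Therefore $E+\corr=\partial(g,g')$, as required.

\subsubsection{Size of $M$ \& time complexity}

The weights passed to Lemma~\ref{lem:order} have total $W\le\mu|L|$.
Indeed, each $M_v$ with $v\notin S$ has size at most $\mu|L_v|/\Delta_j$ and is added to $\Delta_j$ slices.
Induction along the order of $S$ shows that $|M_v|\le\cost(v)$ for $v\in S$.
Hence
\[
\sum_{v\in S}|M_v|\le\frac{W}{\theta\Delta_j},
\]
and the final slices $L_c$ have total size at most $(1+1/\theta)W$.
Adding up the three parts of $M$,
\begin{equation}\label{eq:M}
\Delta_j|M|\ \le\ \mu|L|+\frac W\theta+\mu\Big(1+\frac1\theta\Big)W\ \le\ \frac{4\mu^2}{\theta}|L| .
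\end{equation}
This completes the proof of~\eqref{eq:peel}.

The recursive calls receive erasures of total size $O(|L|)$, and Lemma~\ref{lem:order} takes time $O(|L|)$.
By~\eqref{eq:gv}, $|\hat f_v|\le|L_v|+t\Delta|M_v|$.
So the updates to $z$ and to the sets $L_c$ also take total time $O(|L|)$.

\subsubsection{The cases $k=1$ and $k=2$}

The assumption on the degrees was used only for~\eqref{eq:small}.
For $k=1$, the slices $L_v$ with $v\notin S$ are empty, so no assumption is needed.
In that case, we also have $W\le|L|$, and the first term in~\eqref{eq:M} is absent.
For $j=1$ the set $M$ is empty.
So in degree $1$ we may replace $\mu_j$ by the solution of
\[
\mu'_1=0,\qquad \mu'_j=\frac1\theta+\Big(1+\frac1\theta\Big)\mu'_{j-1},
\]
which is $\mu'_j=(1+1/\theta)^{j-1}-1$.

For $k=2$, the sets in~\eqref{eq:small} come from calls in degree $1$ with at most $t-1$ factors.
It therefore suffices that $\Delta_t\ge\mu'_{t-1}$, which is the stated condition. \qed

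\section{Proof of Theorem~\ref{thm:barrier}}\label{sec:barrier}

We first construct the error in $\cK^{(k)}$, and then transfer it using the maps of Section~\ref{subsec:distance}.

For nonempty $I\subseteq[k]$, let $\partial_I$ be the boundary map on the top-degree chains of the product of the $G_j$ with $j\in I$.
If $0<|u|\le r$, then $\partial_Iu\ne0$, as one sees by applying $H_j$ to a nonzero line of $u$ in a direction $j\in I$.
Hence
\[
\eta_I=\min_{0<|u|\le q}\frac{|\partial_Iu|}{|u|}
\]
is positive.
Split $[k]=I\sqcup J$ into two nonempty sets of size at most $\lceil k/2\rceil$, named so that $\eta_I\le\eta_J$.

\begin{claim}
There is a chain $u$ with $0<|u|\le2q$ such that $|\partial_I(u+F)|\ge|\partial_Iu|-\eta_J|F|$ whenever $|F|\le q$.
\end{claim}
\begin{proof}
Start from a chain $u_0$ that attains $\eta_I$.
While some $F$ violates the inequality, add it to the current chain.
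Each step lowers the weight of the boundary by more than $\eta_J|F|$.
The total weight added is therefore less than $|\partial_Iu_0|/\eta_J\le|u_0|$.
So the process ends at a nonzero chain of weight at most $2q$.
\end{proof}

Let $x=\bigotimes_{j\in J}x_j$, where $x_j\in\ker H_j$ is nonzero, and put $E_0=u\otimes x$.
Then $|E_0|\le2q\,n^{\lceil k/2\rceil}$.
Since $\partial_Jx=0$ and $2q\le r$, we have $|\partial E_0|=|\partial_Iu|\,|x|>0$.

View a $k$-chain $F$ of $\cK^{(k)}$ as a matrix, with rows $F_y$ indexed by the coordinates in $I$ and columns $F^{y'}$ indexed by the coordinates in $J$.
If $|F|\le q$, then
\[
|\partial(E_0+F)|=\sum_{y'}\big|\partial_I\big(x(y')\,u+F^{y'}\big)\big|+\sum_y|\partial_JF_y|\ \ge\ \big(|\partial E_0|-\eta_J|F|\big)+\eta_J|F| .
\]
The first sum is bounded using the claim, and the second using the definition of $\eta_J$.

Finally, let $E=\iota E_0$.
For every set $F$ of at most $q$ qubits, equation~\eqref{eq:retract} gives $|\Phi F|\le q$ and
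\[
|\partial(E+F)|\ \ge\ |\Phi\,\partial(E+F)|=|\partial(E_0+\Phi F)|\ \ge\ |\partial E_0|=|\partial E| .
\]
This proves Theorem~\ref{thm:barrier}. \qed

\end{document}
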